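# Collapse Thresholds for Random $\mathcal{EL}^+$ Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The verified reasoner VEL was evaluated on random knowledge bases, and its running time varied by orders of magnitude between inputs of similar size. We ask what a large random knowledge base entails. We consider normalized CBoxes with conjunctions, existential restrictions and role chains, but without nominals, $\bot$ or concrete domains. Axioms are drawn independently over $n$ concept symbols and between $n^\delta$ and $n$ role names.

When $\top$ does not occur in the axioms, there is a sharp threshold, given by the maximum of a cubic polynomial on $[0,1]$. Below it, the number of entailed subsumptions is asymptotic to an explicit multiple of $n$. Above it, the CBox collapses with high probability, meaning that all concept symbols become equivalent. When $\top$ is drawn like any other symbol, the threshold is no longer sharp. Outside an explicit sequence of critical densities, we determine the limiting probability of collapse. It lies strictly between 0 and 1 on a whole interval of densities, and it jumps at every critical density.

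## Introduction

The description logics of the $\mathcal{EL}$ family underlie the OWL 2 EL profile and many biomedical ontologies. Their appeal is that subsumption can be decided by a polynomial saturation procedure (Baader, Brandt, and Lutz 2005). Ileri et al. (2024) verified a corrected version of this procedure in Coq and ran the resulting reasoner, VEL, on random knowledge bases. The reported times range from 4 to 2732 seconds and are not monotone in the number of axioms. They attribute this to the structure of the inputs.

This raises a basic question. What does a random knowledge base entail, and can two large samples from the same distribution behave differently? The question is harder than its propositional counterpart because one axiom can be used in many contexts, and many times within one derivation.

We answer it for $\mathcal{EL}^+$, the fragment of $\mathcal{EL}^{++}$ without nominals, $\bot$ and concrete domains. The answer depends on a small choice in the generator: whether $\top$ can be drawn. Ileri et al. do not specify their generator, and their instances are small and contain individuals. Our theorems exhibit a mechanism for high variance, but we do not claim that it explains their particular measurements.

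**Contributions.** For independently drawn normal-form axioms, we prove the following.

- Without $\top$, there is a sharp and explicit threshold for collapse (Theorem 7).
- Below that threshold, the classification has an explicit asymptotic size, and with high probability every justification has $O(\log n)$ axioms (Theorem 7).
- With $\top$, the probability of collapse has an explicit limit at every noncritical density (Theorem 9). On an interval of densities, two outcomes both have constant probability, and their classifications differ in size by a factor of at least $n^{1-o(1)}$.

## Related Work

**Random logical theories.** Hladik (2005) studies random description logic formulas experimentally. We know of no earlier threshold theorem for random description logic knowledge bases. CBoxes that contain only axioms $A\sqsubseteq B$ are random digraphs, whose transitive closure was determined by Karp (1990). For propositional Horn formulas, Istrate (2002) found a coarse threshold, and Moore et al. (2007) found a discontinuous limiting probability of satisfiability. Their clauses are sampled separately, whereas one $\mathcal{EL}^+$ axiom contributes a ground clause for every context.

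**Closure processes.** Korándi, Peled, and Sudakov (2016) found the threshold of a random triadic closure process. The closest work is that of Bartha et al. (2025), who obtain sharp Fuss–Catalan thresholds and subcritical densities in graph bootstrap percolation, building on Balogh, Bollobás, and Morris (2012). We follow their plan of counting tree-like witnesses and showing that a witness of small excess is close to tree-like. Their structural results concern a fixed clique rule and do not apply to our calculus, so Lemma 5 supplies the analogue.

The restriction to witnesses of logarithmic size goes back to Aizenman and Lebowitz (1988). Our exploration of the subsumers of $\top$, one at a time, resembles that of Janson et al. (2012).

## Formalization of Random CBoxes

### Primitives

Fix constants $\delta,b,c>0$, $\;d,g\ge0$ and $0\le a,h<1$. There are $n$ concept symbols and $m$ role names, with $n^\delta\le m\le n$. The random CBox $\mathcal C$ contains each axiom below independently with the given probability. The table also lists the completion rule that uses the axiom.

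| Axiom | Probability | Rule | Premises | Conclusion |
|---|---|---|---|---|
| $A\sqsubseteq B$ | $a/n$ | CR1 | $S(X,A)$ | $S(X,B)$ |
| $A\sqcap A'\sqsubseteq B$ | $d/n^{3/2}$ | CR2 | $S(X,A),\ S(X,A')$ | $S(X,B)$ |
| $A\sqsubseteq\exists r.B$ (*opening*) | $b/(n\sqrt m)$ | CR3 | $S(X,A)$ | $R(X,r,B)$ |
| $\exists r.A\sqsubseteq B$ (*closing*) | $c/(n\sqrt m)$ | CR4 | $R(X,r,Y),\ S(Y,A)$ | $S(X,B)$ |
| $r\sqsubseteq r'$ | $h/m$ | CR10 | $R(X,r,Y)$ | $R(X,r',Y)$ |
| $r\circ r'\sqsubseteq r''$ | $g/m^{3/2}$ | CR11 | $R(X,r,Y),\ R(Y,r',Z)$ | $R(X,r'',Z)$ |

For $m=n$, all axioms with three symbols are drawn at the same scale $n^{-3/2}$. In the *plain model*, all concept symbols are concept names. In the *top model*, one of them is $\top$. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

### Classification

For a set $U$ of concept symbols, the *initial facts* are all $S(X,X)$ and all $S(X,B)$ with $B\in U$. Let $\mathrm{cl}_U$ be their closure under the rules. The *classification* is $\mathrm{cl}_\emptyset$ in the plain model, where we omit the trivial facts about $\top$, and $\mathrm{cl}_{\{\top\}}$ in the top model.

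The classification contains $S(A,B)$ if and only if $A\sqsubseteq_{\mathcal C}B$ (Baader, Brandt, and Lutz 2005). The proof errors found by Ileri et al. concern nominals and concrete domains, so they do not affect this fragment. We write $S(A)$ for the set of subsumers of $A$. The CBox *collapses* if all concept symbols are equivalent.

### Derivations

The symbols on the left side of an axiom are its *inputs*. Its *output* is $r$ for an opening $A\sqsubseteq\exists r.B$, and its right side otherwise. The symbol $B$ in an opening is its *filler*. An axiom *produces* its output and its filler. The facts $S(X,B)$ and $R(X,r,Y)$ have *context* $X$, and their *values* are $B$ and $r$.

A *derivation* is an ordered tree of rule applications whose leaves are initial facts. Each inner node carries an axiom. Its value is the output of that axiom, and the values of its children are the inputs. We speak of $S$-nodes and $R$-nodes. The connected pieces of $R$-nodes are the role trees of Ileri et al.

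A leaf is *wild* if its value is in $U$, and *plain* otherwise. The CR4 and CR11 nodes are *joints*. The rules give the following gluing property.

> **(G)** Every child has the context of its parent, except for the second child of a joint. The context of that child is the filler of the opening reached by stepping to the first child of the joint, and then to last children until a CR3 node is met.

In particular, the value of a plain leaf is the context of the root or a filler.

A node is *universal* if every leaf reached from it without entering the second child of a joint is wild. The subtree at such a node remains a derivation when its context is replaced by any other symbol.

A derivation is *reduced* if no inner node has its value in $U$ and no inner $S$-node other than the root is universal. A *seed* is a reduced derivation whose root is a universal inner $S$-node. We identify seeds that differ only in their context. For $U=\emptyset$, all derivations are reduced and there are no seeds.

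**Lemma 1 (Seeds).** *In the top model, let $\top\in U\subseteq S(\top)$. Then $\mathrm{cl}_U$ is the classification. Moreover, $U=S(\top)$ if and only if $\mathcal C$ has no seed for $U$, and in that case every fact has a reduced derivation.*

*Proof.* Derivations with context $\top$ are universal. Hence the classification contains $S(X,B)$ for all $X$ and all $B\in U$, which gives the first claim. The value of a seed lies in $S(\top)\setminus U$.

Suppose there is no seed. A smallest derivation of a fact has no inner node with value in $U$. It has no universal inner $S$-node either, since a lowest one would be the root of a seed. So it is reduced. For a fact $S(\top,B)$ the root is universal, so it is a leaf and $B\in U$. ∎

### Thresholds

Put

$$\lambda=\frac{bc}{(1-a)^2(1-h)},\qquad \mu=\frac{g(1-a)}{c(1-h)}.$$

For integers $u\ge0$, put

$$F_u(y)=\frac{y(1-y)(1-\mu y)}{1+(1-a)u(1-y)},\qquad \lambda_u=\max_{0\le y\le1}F_u(y).$$

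The numbers $\lambda_u$ are positive and decrease strictly to 0. If $\lambda<\lambda_u$, let $y_u$ be the least positive root of $F_u(y)=\lambda$.

The *shape* of a derivation without CR2 is obtained by erasing all symbols except the values of wild leaves. Its *weight* is the product of the constants $a,b,c,g,h$ belonging to its inner nodes. For $|U|=u$, we use three total weights:

- $s_u$, for the reduced $S$-shapes whose root is not universal;
- $\ell_u$, for the reduced $R$-shapes;
- $t_u$, for the shapes of seeds.

**Lemma 2 (Weights).** *If $\lambda<\lambda_u$, then*

$$s_u=\frac1{(1-a)(1-y_u)},\qquad \ell_u=\frac{(1-a)y_u}{c},\qquad t_u=u\big(a+(1-a)y_u\big).$$

*If $\lambda>\lambda_u$, then $s_u=\ell_u=\infty$, and $t_u=\infty$ provided $u\ge1$.*

*Proof.* From a reduced $R$-shape, remove the subtree below the first CR3 node on its leftmost path. Let $f$ be the total weight of the possible remainders. The universal $R$-shapes have total weight $fu$, and the others have total weight $fs_u$. Thus $\ell_u=f(s_u+u)$.

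Splitting at the root gives $s_u=1+as_u+cfs_u(s_u+u)$ and $t_u=au+cfu(s_u+u)$. Together with the root decomposition of $R$-shapes, this yields

$$s_u=1+(a+c\ell_u)s_u,\qquad \ell_u=b(s_u+u)+h\ell_u+g\ell_u^2,\qquad t_u=u(a+c\ell_u).$$

These identities determine the power series degree by degree, so $(s_u,\ell_u)$ is their least solution in $[0,\infty]^2$. Under the substitution $y=c\ell_u/(1-a)$, finite solutions correspond to roots of $F_u(y)=\lambda$ in $(0,1)$. Finally, since $b,c>0$, if one of $s_u,\ell_u$ is infinite then so is the other. ∎

## Counting Derivations

In the top model we will condition on the presence of a few axioms. Throughout this section, we therefore fix $U$ with $|U|=u$ and a set $H$ of *planted* axioms, both of bounded size, and we condition on $H\subseteq\mathcal C$. The symbols in $U$ or in $H$ are *pinned*. Constants may depend on $u$ and $|H|$. For the plain model, take $U=H=\emptyset$.

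### Witnesses

A *witness* consists of the conclusion of a reduced derivation and the nonempty set $W$ of axioms that the derivation uses. Let $X$ be the context of the conclusion. Let $\iota=0$ for an $S$-fact and $\iota=1$ for an $R$-fact. We also use the following counts.

- $v_C$ is the number of unpinned concept symbols of $W$ other than $X$, and $v_R$ is the number of unpinned roles.
- $\alpha$ is the number of unplanted concept inclusions, and $\kappa$ is the number of conjunctions among them.
- $\beta$ is the number of role positions in unplanted axioms.

The *excess* of the witness is

$$j=(\alpha-v_C)+\kappa+(\beta+\iota-2v_R).$$

Each of the three terms is nonnegative. Indeed, every symbol counted by $v_C$ has a producer, and each concept inclusion produces one concept symbol. Every role has a producer, and it occupies an input position unless it is the value of the conclusion.

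Two witnesses are *isomorphic* if they differ by a renaming of unpinned symbols. Let $w(W)$ be the product of the constants of the unplanted axioms. Since $m\le n$, the expected number of witnesses from one isomorphism class that are present in $\mathcal C$ is at most

$$w(W)\,n^{1+v_C-\alpha-\kappa/2}\,m^{v_R-\beta/2}\;\le\; w(W)\,n\,m^{\iota/2}\,m^{-j/2}.\tag{1}$$

For a seed, we regard $X$ as a fresh symbol and do not count its choice, which removes the factor $n$. The definition of excess and the bound (1) also apply to the union of two derivations with the same conclusion, and to the union of two seeds.

### Generic Derivations

A reduced derivation is *generic* if it has no CR2 node and the outputs and fillers of its inner nodes are pairwise distinct, unpinned and different from $X$.

**Lemma 3 (Rigidity).** *A reduced derivation of excess 0 without planted axioms is generic. The union of two distinct generic derivations has positive excess if they have the same conclusion, or if they are seeds that share an axiom.*

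*Proof.* Suppose the excess is 0. Then there is no conjunction, no symbol has two producers, $X$ and the pinned symbols have none, and no role occupies two input positions. The value of a node therefore determines its subtree, up to context. A value in $U$ gives a wild leaf, an output gives its producer, and any other value gives a plain leaf. This proves the claim about equal conclusions.

Call two distinct nodes *twins* if they carry the same axiom. It remains to exclude twins, either in one derivation or in two distinct seeds. Choose twins of maximum height.

If they are $R$-nodes, their role occupies only one input position, so their parents are twins of greater height. If they are universal $S$-nodes, both are roots and the two seeds coincide.

Otherwise, their leftmost leaves are distinct plain leaves with the same value $Y$. At most one of these leaves can be the leftmost leaf of a whole derivation, and none can in a seed. So $Y$ is a filler, $Y\ne X$, and both leaves get their context from a joint as in (G). The two joints are distinct and lie above the twins. Both are found by starting at the unique opening with filler $Y$ and following roles upward, until the first input of a joint is entered. Hence the joints are twins of greater height, a contradiction. ∎

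We use a standard consequence of the Janson and Harris inequalities (Janson, Łuczak, and Ruciński 2000, Chapter 2). Let $N$ count the members of a set family that are contained in a binomial random set. Suppose that $\mathbb EN\to w<\infty$, that the individual probabilities tend to 0 uniformly, and that the expected number of present pairs of distinct intersecting members tends to 0. Then $\Pr(N=0)\to e^{-w}$.

**Lemma 4 (Generic counts).** *Fix finitely many shapes of total weight $w$.*

1. *Let $U=H=\emptyset$, and let the shapes be all $S$-shapes or all $R$-shapes. The number of facts with a generic derivation of one of these shapes, divided by $nm^{\iota/2}$, tends to $w$ in probability.*
2. *For seed shapes, the number $N$ of present generic seeds of these shapes satisfies $\mathbb EN\to w$, $\operatorname{Var}N\le w+o(1)$ and $\Pr(N=0)\to e^{-w}$. W.h.p. these seeds have distinct values.*

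*Proof.* Every choice of distinct unpinned symbols for the context, outputs and fillers turns a shape into a generic derivation with distinct axioms. So the expected numbers of generic derivations are $(w+o(1))nm^{\iota/2}$ and $w+o(1)$, respectively. Part 2 now follows from Lemma 3, (1) and the result just quoted.

For part 1, consider pairs of derivations that share a nonempty set $W'$ of axioms. Relative to the squared mean, they contribute $O(n^{-\xi}m^{-\zeta/2})$ to the variance. Here $\xi$ counts the concept symbols of $W'$ not produced in $W'$, and $\zeta$ counts the roles that occupy only one position in $W'$.

By (G), the concept inclusions of a generic derivation form a directed path on its concept symbols. So $\xi\ge1$ if $W'$ contains a concept inclusion. Otherwise, a topmost axiom of $W'$ shows that $\zeta\ge1$. The number of derivations is therefore concentrated. By Lemma 3 and (1), the expected number of pairs of distinct derivations with the same conclusion is $o(nm^{\iota/2})$. ∎

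### Repeated Axioms

We cannot bound all witnesses by summing over derivation trees, because a repeated axiom is paid for only once. Instead, we cut the set of axioms into a few trees in which each axiom appears once.

**Lemma 5 (Witness weight).** *If $\lambda<\lambda_u$, there are constants $z>1$ and $C$ such that the isomorphism classes of witnesses with $k$ axioms and excess $j$ have total weight at most $z^{-k}(2k)^{C(j+1)}$.*

*Proof.* Put $J=j+1$, and let $T$ be a reduced derivation with axiom set $W$. For a symbol $v$, let $p(v)$ be the number of its producers in $W$, and let $q(v)$ be the number of input positions that it occupies in $W$.

*Step 1: few symbols are shared.* The definition of excess gives

$$\sum_{v\text{ concept}}(p(v)-1)^+=O(J),\qquad \sum_{v\text{ role}}(p(v)+q(v)-2)^+=O(J).\tag{2}$$

We claim that also

$$\sum_{v\text{ concept},\ v\notin U}(q(v)-1)^+=O(J).\tag{3}$$

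Let $V$ be the number of concept symbols of $W$ outside $U$, and let $V_0$ of them have $q=0$. Let $I$ be the number of input positions holding a symbol of $U$. The total number of concept input positions is $\alpha+\kappa+O(1)\le V+O(J)$. So the sum in (3) is at most $V_0-I+O(J)$, and it suffices to show that $V_0\le I+O(J)$.

Let $Y$ be counted by $V_0$. Unless $Y$ occurs in the conclusion, it is a filler and is the context of the second child of some joint. That child is universal, since a plain leaf with value $Y$ would give $q(Y)\ge1$. As $T$ is reduced, the child is a wild leaf, or its leftmost path runs through $R$-nodes to a wild leaf.

Walk from this leaf up to the joint, and then down to the opening with filler $Y$ as in (G). All edges after the first carry roles. The walk turns when it first enters a second input, and it stops at the first opening on the way down. At a role with $p=q=1$, it has only one way to continue in $W$.

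Hence $Y$ is determined either by the starting input position, or by the position through which the walk leaves the last role with $p+q>2$. There are $I$ positions of the first kind and, by (2), $O(J)$ of the second. This proves (3).

*Step 2: cutting $W$ into a forest.* Set aside the planted axioms, the conjunctions and the axiom at the root of $T$. These are $O(J)$ axioms.

A symbol is *regular* if it is unpinned, differs from $X$, has $p=1$ and $q\le1$, and occurs in no axiom that was set aside. A position is *special* if its symbol is not regular, except that inputs from $U$ in the remaining axioms are not special. By (2) and (3), there are $O(J)$ special positions.

Make each remaining axiom a node. At each of its input positions, attach:

- the producer, if the symbol is a regular output;
- a plain leaf, if the symbol is a regular filler;
- a wild leaf, if the symbol is in $U$;
- a *hole*, if the position is special.

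In the first three cases, every occurrence of the axiom in $T$ has a child of exactly this kind. Since $T$ is finite, the construction has no cycles. Since regular symbols have $q\le1$, it gives a forest. The output position of each root is special, so there are $O(J)$ trees and $O(J)$ holes.

*Step 3: recovering $W$.* We need to know which opening produces the symbol at each plain leaf. Unless the leaf is leftmost in its tree, it is the leftmost leaf of the second child of a joint. Descend from that joint as in (G). If the descent meets no hole, it ends at the required opening, because the same descent occurs in $T$.

A hole is met from at most one joint. So this procedure fails for only $O(J)$ plain leaves, and for these we record the opening explicitly. We also record the types of the axioms set aside, the special positions, the equalities and pinned symbols among them, and the symbols of the conclusion up to renaming. Given the forest, these records have $(2k)^{O(J)}$ possible values, and they determine the isomorphism class.

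*Step 4: summing over forests.* Fill each concept hole with a plain leaf, and each role hole with an opening above a plain leaf. Remembering the holes and correcting for the added factors $b$ costs $(2k)^{O(J)}$.

Each tree is now a shape counted by $s_u$ or $\ell_u$. Indeed, a universal inner $S$-node in it would give a universal inner $S$-node of $T$ other than the root.

By continuity, there is $z>1$ such that $a,h<1$ and $\lambda<\lambda_u$ still hold after $a,b,c,g,h$ are all multiplied by $z$. By Lemma 2, the total weight of shapes with an extra factor $z$ per inner node is at most a constant $\Gamma\ge2$. Our forests have $O(J)$ trees and at least $k-O(J)$ inner nodes. Their total weight is therefore at most $\Gamma^{O(J)}z^{-k+O(J)}$. The axioms set aside contribute a factor $2^{O(J)}$. ∎

**Lemma 6 (Tails).** *If $\lambda<\lambda_u$, there are $L=O(\log n)$ and constants $\eta_K\to0$ with the following properties.*

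1. *W.h.p. no reduced derivation from $\mathcal C$ uses more than $L$ distinct axioms.*
2. *The expected number of present witnesses with at most $L$ axioms is $O(nm^{\iota/2})$. Those with positive excess or more than $K$ axioms contribute at most $(\eta_K+o(1))nm^{\iota/2}$.*

*For the axiom sets of seeds, part 2 holds without the factor $n$.*

*Proof.* Take $L=\lceil2\log_z n\rceil$. For $k\le2L+1$ we have $(2k)^C/\sqrt m=o(1)$. So when we combine (1) with Lemma 5, the sum over $j$ is geometric with ratio $o(1)$. This gives part 2, with $\eta_K=\sum_{k>K}z^{-k}(2k)^C$.

If a reduced derivation uses more than $L$ distinct axioms, then a minimal subtree with this property uses at most $2L+1$, and it is reduced. The expected number of such witnesses is at most $n^{3/2}z^{-L}(\log n)^{O(1)}=o(1)$. ∎

## Proving the Sharp Threshold

**Theorem 7 (Sharp threshold).** *Consider the plain model, and recall that $\lambda_0=\max_{0\le y\le1}y(1-y)(1-\mu y)$.*

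1. *If $\lambda<\lambda_0$, then in probability*
$$\frac{\#\{S\text{-facts}\}}{n}\to\frac1{(1-a)(1-y_0)},\qquad \frac{\#\{R\text{-facts}\}}{n\sqrt m}\to\frac{(1-a)y_0}{c}.$$
*W.h.p. every minimal subset of $\mathcal C$ that entails a given subsumption between concept names has $O(\log n)$ axioms.*
2. *If $\lambda>\lambda_0$, then w.h.p. $\mathcal C$ collapses.*

The maximum defining $\lambda_0$ is attained in $[0,1/2]$, so $y_0<1/2$. Thus the average number of subsumers stays below $2/(1-a)$ up to the threshold, and then jumps to $n$.

### Below the Threshold

By Lemma 6, w.h.p. every noninitial fact has a witness with at most $L$ axioms. Witnesses with positive excess or more than $K$ axioms account for at most $(\eta_K+o(1))nm^{\iota/2}$ of these facts in expectation. By Lemma 3, the other facts have generic derivations with at most $K$ inner nodes. Apply Lemma 4 to these shapes and let $K\to\infty$. The limits are $s_0$ and $\ell_0$, which Lemma 2 evaluates.

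By completeness, a minimal entailing subset is the axiom set of a derivation. Lemma 6 bounds its size. This proves part 1. ∎

### Above the Threshold

A *sprinkling* is a random CBox that contains each opening and each closing independently with probability $\rho=\varepsilon/(n\sqrt m)$. Suppose $\lambda>\lambda_u$. For small $\varepsilon>0$, this inequality survives replacing $b,c$ by $b-2\varepsilon,c-2\varepsilon$. We may therefore assume that

$$\mathcal C\supseteq\mathcal C_0\cup\mathcal D_1\cup\mathcal D_2,\tag{4}$$

where the three parts are independent, $\mathcal C_0$ has the reduced parameters, and $\mathcal D_1,\mathcal D_2$ are sprinklings.

**Lemma 8 (Completion).** *If a CBox has a set $G$ of at least $n/2$ equivalent concept symbols, then w.h.p. it collapses after an independent sprinkling is added.*

*Proof.* W.h.p. the sprinkling contains:

- for every $A$, an opening $A\sqsubseteq\exists r.B$ with $B\in G$;
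- for every $A$, a closing $\exists r'.B'\sqsubseteq A$ with $B'\in G$;
- for every role, an opening and a closing with both concept symbols in $G$.

Indeed, each of these $O(n)$ requirements fails with probability $\exp(-\Omega(\sqrt m))$. For $E\in G$ we obtain $A\sqsubseteq\exists r.E\sqsubseteq E\sqsubseteq\exists r'.E\sqsubseteq A$. ∎

We also use the following theorem of Karp (1990). For fixed $D>1$, the random digraph with arc probability $D/n$ has w.h.p. a strong component of size $(\theta_D^2+o(1))n$, where $\theta_D$ is the positive root of $1-\theta=e^{-D\theta}$. We have $\theta_D^2>1/2$ for $D\ge3$, and $\theta_D\to1$ as $D\to\infty$.

*Proof of Theorem 7, part 2.* Use (4) with $u=0$, and put $M=8/\varepsilon^2$. For $\mathcal C_0$ we have $s_0=\infty$. Choose finitely many $S$-shapes, other than the single leaf, of total weight greater than $M$. By Lemma 4, w.h.p. their generic derivations give a set $P$ of at least $(M+\Omega(1))n$ pairs $(B,B')$ with $B\sqsubseteq_{\mathcal C_0}B'$.

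We first bound the degrees in $P$. Consider two of these derivations with a common concept symbol. The concept inclusions of their union form a connected graph on its concept symbols, and every role occupies at least two positions. The expected number of such pairs of derivations is therefore $O(n)$. So w.h.p. the squared degrees in $P$ sum to at most $n\log n$. Delete all pairs that contain a symbol of degree above $\Delta=\log^2n$. At most $n/\log n$ pairs are lost, so $|P|\ge Mn$ still holds.

Now reveal the openings of $\mathcal D_1$. Say that $A$ *owns* $(r,B')$ if $\mathcal D_1$ contains $A\sqsubseteq\exists r.B$ for some $(B,B')\in P$. The pair is *private* to $A$ if, in addition, no other symbol owns it and $\mathcal D_1$ has only one opening with input $A$ and role $r$.

If $B'$ has in-degree $i$ in $P$, then $(r,B')$ is private to $A$ with probability at least $i\rho(1-\rho)^{n(\Delta+1)}=(1-o(1))i\rho$. So the expected number of pairs private to $A$ is at least $(1-o(1))\varepsilon M\sqrt m$. The contributions of different roles are independent and at most $\Delta$ each. By Chernoff's bound, the number is below $\varepsilon M\sqrt m/2$ with probability $\exp(-\Omega(\sqrt m/\Delta))=o(1/n)$. Hence w.h.p. every $A$ has at least this many private pairs.

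Finally, reveal the closings of $\mathcal D_1$. Draw an arc $A\to E$ if $\mathcal D_1$ contains $\exists r.B'\sqsubseteq E$ for a pair $(r,B')$ private to $A$. Every arc is an entailed subsumption. By privacy the arcs are independent, and each has probability at least $(1-o(1))\varepsilon^2M/(2n)\ge3/n$. Karp's theorem gives $n/2$ equivalent symbols, and Lemma 8 with $\mathcal D_2$ finishes the proof. ∎

## Proving the Limit Law with $\top$

In the top model, every subsumer of $\top$ is available in every context. With $u$ such symbols, the relevant threshold is $\lambda_u$. The number of these symbols remains random as $n\to\infty$.

Fix any $\omega\to\infty$ with $\omega\le\log n$. Call $\mathcal C$ *tame* if its classification has at most $\omega n$ $S$-facts and at most $\omega n\sqrt m$ $R$-facts.

**Theorem 9 (Limit law).** *Consider the top model with $\lambda\notin\{\lambda_1,\lambda_2,\dots\}$. Let $u^*$ be the number of $k\ge1$ with $\lambda<\lambda_k$. Let $\Pi$ be a Poisson process of rate 1, and recall that $t_k=k(a+(1-a)y_k)$. For $1\le u\le u^*$, put*

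$$\pi_u=\Pr\big(\Pi(t_k)\ge k\text{ for }1\le k<u,\ \ \Pi(t_u)=u-1\big).$$

*Then $\Pr(|S(\top)|=u)\to\pi_u$. W.h.p. either $|S(\top)|\le u^*$ and $\mathcal C$ is tame, or $\mathcal C$ collapses. In particular,*

$$\Pr(\mathcal C\text{ collapses})\to1-\sum_{u=1}^{u^*}\pi_u.$$

### Histories

A *history of length $u$* is a sequence of seeds $T_1,\dots,T_{u-1}$ built as follows. Put $U_1=\{\top\}$. Each $T_i$ is a seed for $U_i$ that is generic when the axioms of the earlier seeds are planted. The set $U_{i+1}$ consists of $U_i$ and the value of $T_i$.

In a history, every symbol has at most one producer, and the symbols of $U_u$ occur only as values of roots and of wild leaves. If the history is present in $\mathcal C$, then $U_u\subseteq S(\top)$. The expected number of present histories with prescribed shapes tends to the product of the weights of those shapes.

**Lemma 10 (Next seed).** *Condition on the presence of a history of length $u$ whose axiom set $H$ has bounded size, and put $U=U_u$.*

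1. *If $\lambda<\lambda_u$, then with probability at least $1-\eta_K-o(1)$, all seeds for $U$ are generic and have at most $K$ axioms. The probability that there is no seed tends to $e^{-t_u}$.*
2. *If $\lambda>\lambda_u$, then w.h.p. $\mathcal C$ collapses.*

*Proof.* For part 1, we show that a seed $T$ of excess 0 contains no planted axiom. The first claim then follows from Lemmas 3 and 6. The second follows from the first and Lemma 4, by letting $K\to\infty$.

Since the excess is 0, the unplanted axioms of $T$ contain no pinned role and produce no pinned symbol. Also, $T$ has no CR2 node. Suppose $x$ is a planted node with no planted ancestor. It is an $S$-node, since otherwise its parent would contain a pinned role. All inner nodes below $x$ are planted, since their values are pinned. Consider the leftmost leaf below $x$.

If this leaf is plain, its value is pinned. It is not the leftmost leaf of $T$, which is wild. By (G), its value is the filler of an opening reached along roles from a joint above $x$. That joint is unplanted, and hence so is every axiom on the descent. The filler is then unpinned, a contradiction.

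If the leaf is wild, then $x$ is universal. So $x$ is the root of $T$, and the path from $x$ to the leaf passes only through $R$-nodes. Each role has one producer in $H$, so the same path occurs in the seed of the history that contains the axiom of $x$. This axiom is universal there too, and is therefore at the root. Its output lies in $U$, which is impossible because $T$ is reduced.

For part 2, use (4) together with the planted axioms. For $\mathcal C_0$ we have $t_u=\infty$. By Lemma 4 and Chebyshev's inequality, for every fixed $M$, w.h.p. $H\cup\mathcal C_0$ gives $\top$ at least $M$ subsumers. Fix $M$ of them.

Each role independently has an opening in $\mathcal D_1$ with one of these inputs, with probability $(1-o(1))\varepsilon M/\sqrt m$. So w.h.p. at least $\varepsilon M\sqrt m/2$ roles $r$ satisfy $\top\sqsubseteq_{\mathcal C}\exists r.\top$. Draw an arc $A\to B$ if $\mathcal D_1$ contains $\exists r.A\sqsubseteq B$ for one of these roles. The set $S(\top)$ is closed under following arcs. The arcs are independent, each with probability at least $D/n$ for $D=\varepsilon^2M/3$.

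By Karp's theorem and symmetry, for large $M$ the symbol $\top$ lies in a strong component of size at least $n/2$ with probability at least $\theta_D^2-o(1)$. All symbols of this component are equivalent to $\top$, so Lemma 8 applies. Now let $M\to\infty$. ∎

### Proof of Theorem 9

*Bounded histories suffice.* Let $u\le u^*+1$ and $\gamma>0$. We claim that for large $K$, except with probability $\gamma+o(1)$, the event $|S(\top)|\ge u$ implies the presence of a history of length $u$ with at most $K$ axioms.

For $u=1$, take the empty history. For the induction step, suppose a history of length $u\le u^*$ is present and $|S(\top)|>u$. By Lemma 1 there is a further seed. By Lemma 10, except with arbitrarily small conditional probability, this seed is generic and of bounded size, so it extends the history. The expected number of present histories of bounded size is bounded, and a union bound proves the claim.

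*The two outcomes.* Apply the claim with $u=u^*+1$. Lemma 10(2) and the same union bound show that w.h.p. $|S(\top)|>u^*$ implies collapse.

Now let $u\le u^*$. Call a present history of length $u$ *terminal* if there is no seed for its set $U_u$. Up to probability $\gamma+o(1)$, the event $|S(\top)|=u$ is the event that a terminal history with at most $K$ axioms exists. For such a history, Lemma 1 gives every fact a reduced derivation. Lemma 6, Markov's inequality and the union bound show that w.h.p. $\mathcal C$ is tame on this event.

*The probabilities.* All terminal histories have the same set $U_u=S(\top)$. If two of them consist of different seeds, then some symbol has two producers in their union. In this union, every concept symbol except $\top$ has a producer, and every role is both produced and used as an input. Counting as in (1), the expected number of such pairs of bounded size is $O(m^{-1/2})$. We may therefore assume that all terminal histories with at most $K$ axioms are orderings of one set of seeds.

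We count this set exactly once as follows. The *level* of a seed in a history is the least $k$ such that all its wild leaves have values in $U_k$. Call the history *sorted* if the levels are nondecreasing. If a sorted history has $\nu_k$ seeds of level $k$, give it mass $1/\prod_k\nu_k!$.

The sorted orderings of one set of seeds have total mass 1. To see this, for $k=1,2,\dots$, append to a list, in uniformly random order, the unlisted seeds whose wild leaves have values in $U_k$. This procedure lists all the seeds, since they admit some valid order. It produces each sorted ordering with probability equal to its mass.

A vector $(\nu_1,\dots,\nu_u)$ describes sorted histories exactly when $\nu_1+\dots+\nu_k\ge k$ for $k<u$ and $\nu_1+\dots+\nu_u=u-1$. The seed shapes of level $k$ have total weight $t_k-t_{k-1}$, where $t_0=0$. By Lemma 10, each present history is terminal with conditional probability tending to $e^{-t_u}$. Letting $n\to\infty$ and then $K\to\infty$ gives

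$$\Pr(|S(\top)|=u)\to\sum_{\nu}\ \prod_{k=1}^u e^{-(t_k-t_{k-1})}\frac{(t_k-t_{k-1})^{\nu_k}}{\nu_k!}=\pi_u.\qquad∎$$

## Evaluation

### The Shape of the Limit

For noncritical $\lambda<\lambda_1$, the limiting probability of collapse lies strictly between 0 and 1. It is at most $1-e^{-t_1}$ and at least $\Pr(\Pi(t_1)\ge u^*)$. For $\lambda>\lambda_1$, it equals 1.

Now vary $b$ and keep the other constants fixed. Each $t_k$ is a convergent power series in $b$ while $\lambda<\lambda_k$, so $\pi_k$ is continuous there. As $\lambda$ increases to $\lambda_u$, we have $\pi_u\ge e^{-u}t_1^{u-1}/(u-1)!$, and beyond $\lambda_u$ this term disappears. The limit therefore jumps at every $\lambda_u$ with $u\ge1$.

For example, let $a=g=h=0$ and $b=c=x$. Then $\lambda=x^2$ and $\lambda_u=(1+\sqrt{1+u})^{-2}$. The plain model has its threshold at $x=1/2$. The top model has jumps at $x=0.414\ldots,\ 0.366\ldots,\ 1/3,\ \ldots$ The following limits are computed from the theorems.

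| $x$ | 0.35 | 0.40 | 0.45 | 0.55 |
|---|---|---|---|---|
| Subsumers per name, plain model | 1.17 | 1.25 | 1.39 | $n$ |
| Collapse probability, plain model | 0 | 0 | 0 | 1 |
| Collapse probability, top model | 0.14 | 0.36 | 1 | 1 |

Adding role chains with $g=x$ gives $\mu=1$ and $\lambda_0=4/27$. This lowers the plain threshold to $x=2/(3\sqrt3)\approx0.385$.

### The Cost of Classification

Each rule application adds one fact, so a tame CBox needs $O(\omega n\sqrt m)$ applications. In a collapsed CBox, every opening $A\sqsubseteq\exists r.B$ yields $R(X,r,B)$ for all $X$. W.h.p. the openings contain $(b+o(1))n\sqrt m$ distinct pairs $(r,B)$, so $\Omega(n^2\sqrt m)$ applications are needed.

Thus, in the top model with noncritical $\lambda<\lambda_1$, two independent samples have asymptotically equal size, yet with constant probability their costs differ by a factor $\Omega(n/\omega)$.

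## Conclusion and Future Directions

Away from the critical densities, a random $\mathcal{EL}^+$ CBox in our model either entails few subsumptions or collapses. Without $\top$, the density decides which. With $\top$, the outcome depends on the first few subsumers of $\top$, and larger samples do not remove this randomness. A benchmark built in this way should therefore report $|S(\top)|$ along with its running times.

One next step is to allow a linear number of nominals, which would bring rule CR6 and VEL's $A$-extension into play. A fact can then have several tree-like derivations through different nominals, so the uniqueness in Lemma 3 fails. The behavior at the critical densities and the case of a bounded number of roles also remain open.

## References

- Aizenman, M.; and Lebowitz, J. L. 1988. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21.
- Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL envelope. In *IJCAI*, 364–369.
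- Balogh, J.; Bollobás, B.; and Morris, R. 2012. Graph bootstrap percolation. *Random Structures & Algorithms*, 41.
- Bartha, Z.; Kolesnik, B.; Kronenberg, G.; and Peled, Y. 2025. Sharp Fuss–Catalan thresholds in graph bootstrap percolation. arXiv:2510.26724.
- Hladik, J. 2005. A generator for description logic formulas. In *Description Logics*.
- Ileri, A. M.; Rangarajan, N.; Cannell, J.; and McGinty, H. 2024. VEL: A formally verified reasoner for OWL2 EL profile. arXiv:2412.08739.
- Istrate, G. 2002. The phase transition in random Horn satisfiability and its algorithmic implications. *Random Structures & Algorithms*, 20.
- Janson, S.; Łuczak, T.; and Ruciński, A. 2000. *Random Graphs*. Wiley.
- Janson, S.; Łuczak, T.; Turova, T.; and Vallier, T. 2012. Bootstrap percolation on the random graph $G_{n,p}$. *Annals of Applied Probability*, 22.
- Karp, R. M. 1990. The transitive closure of a random digraph. *Random Structures & Algorithms*, 1: 73–93.
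- Korándi, D.; Peled, Y.; and Sudakov, B. 2016. A random triadic process. *SIAM Journal on Discrete Mathematics*, 30. arXiv:1503.05072.
- Moore, C.; Istrate, G.; Demopoulos, D.; and Vardi, M. Y. 2007. A continuous–discontinuous second-order transition in the satisfiability of random Horn-SAT formulas. *Random Structures & Algorithms*, 31. arXiv:math/0505032.
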